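# Error bounds for plenary hulls and the Ioffe–Ralph generalized Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a matrix can lie from the plenary hull of a compact convex set $K\subset R^{m\times n}$ if, on each unit vector, it agrees to within $\epsilon$ with some member of $K$. We show that the distance is $O(\epsilon^\alpha)$ as $\epsilon\to0$, where the constant depends on $K$ but $\alpha>0$ depends only on $m$ and $n$. The best such $\alpha$ lies between $d^{-10}$ and $d^{-1/4}$, where $d=\binom{m+n-2}{m-1}$. For Clarke generalized Jacobians of piecewise smooth mappings the best exponent is exactly $1/\min(m,n)$, whereas for semi-smooth mappings of $R^n$ into itself it can be exponentially small in $n$. We also prove that the plenary hull is Hausdorff continuous on compact convex sets if and only if $\min(m,n)=1$ or $m=n=2$. This settles a question of Xu.

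**Key words.** plenary hull – Ioffe–Ralph generalized Jacobian – weak approximation – error bound – Hausdorff continuity

## 1. Introduction

Consider a locally Lipschitz mapping $F:R^n\to R^m$. Difference quotients in a direction $a$ describe its Clarke generalized Jacobian $\partial F(x)$ only through the image $\partial F(x)a$. The largest set of matrices having the same images as a given set $K$ is Sweetser's *plenary hull* [16],
$$\operatorname{plen}K=\{M\in R^{m\times n}: Ma\in Ka\ \text{ for all } a\in R^n\}.$$
The set $\mathcal CF(x)=\operatorname{plen}\partial F(x)$ was studied by Hiriart-Urruty [9] and Imbert [10]. Following [17], we call it the Ioffe–Ralph generalized Jacobian.

Xu [17] built Newton's methods on $\mathcal CF$ and on the plenary hulls of *weak approximations*, that is, sets whose images approximate $\partial F(x)a$. The hulls of a monotonic weak approximation converge to $\mathcal CF(x)$ [17, Theorem 1], but the proof is by compactness and gives no rate. Whether plen preserves Hausdorff continuity was left open in [17, Section 2.2].

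The rate does not seem to have been considered. Finding it amounts to asking for which $\alpha$ one has
$$\operatorname{plen}(K+\epsilon B)\subset\operatorname{plen}K+C\epsilon^\alpha B,\qquad 0<\epsilon\le1,\tag{1}$$
where $B$ is the unit ball. Existing theory covers two cases. If $K$ is a linear space, then $\operatorname{plen}K$ is its reflexive closure, and (1) holds with $\alpha=1$. This is the matrix case of hyperreflexivity; see Arveson [1] and Müller and Ptak [13]. If $K$ is compact and semialgebraic, the Łojasiewicz inequality gives an exponent, but the effective estimates [3, 11] depend on the polynomials describing $K$. A Clarke generalized Jacobian need not belong to either class, since every nonempty compact convex set of matrices is one [2].

Here we prove (1) for every compact convex $K$, with an exponent depending only on $m$ and $n$. The best such exponent lies between two fixed negative powers of $\binom{m+n-2}{m-1}$, the degree of the variety of rank-one matrices. We find its exact value only when $\min(m,n)=1$ or $m=n=2$. For generalized Jacobians of piecewise smooth mappings we find the exact exponent in all dimensions. We also answer Xu's question in all dimensions. Similar stability questions have been studied for the joint spectral radius by Epperlein and Wirth [6] and for the lamination hull by Harris [8].

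Section 2 contains elementary facts. The general error bound is proved in Section 3, and continuity is treated in Section 4. Section 5 deals with piecewise smooth mappings, semi-smooth mappings and weak approximations.

## 2. Plenary hulls of convex sets

### 2.1. Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. The closed unit ball $B$, dist, diam and the Hausdorff distance haus refer to these norms. Matrices also carry the trace inner product $\langle\cdot,\cdot\rangle$ and its norm $|\cdot|$. The orthogonal projection onto a subspace $L$ is $\Pi_L$, and $h_K(X)=\max_{V\in K}\langle V,X\rangle$. Compact sets are assumed nonempty. Put
$$\mathcal R=\{ba^T:a\in R^n,\ b\in R^m\},\qquad \Sigma=\{R\in\mathcal R:|R|=1\},$$
$$p=\min(m,n),\qquad d=\binom{m+n-2}{m-1},\qquad \Delta=4^{p-1}(m+n-1)\,d .$$
The letters $C$ and $c$ denote positive constants that may change from line to line and may depend on $K$, $m$ and $n$.

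**Definition 1.** *A compact set $K\subset R^{m\times n}$ has exponent $\alpha$ if (1) holds for some $C$. We denote by $\alpha(m,n)$ the supremum of the numbers that are exponents of every compact convex subset of $R^{m\times n}$.*

Observe that $M\in\operatorname{plen}(K+\epsilon B)$ if and only if $\operatorname{dist}(Ma,Ka)\le\epsilon$ for all unit vectors $a$.

### 2.2. Elementary properties

Part (a) below is the familiar dual description of the hull; compare [9].

**Proposition 1.** *Let $K$ be compact and convex, and let $\epsilon,\theta\ge0$.*

*(a) $M\in\operatorname{plen}(K+\epsilon B)$ if and only if*
$$\langle M,R\rangle\le h_K(R)+\epsilon|R|\quad\text{for all }R\in\mathcal R.\tag{2}$$

*(b) On such sets, plen commutes with translation, transposition, and bordering by zero rows and columns. Translation and transposition preserve exponents, and every exponent of a bordered copy of $K$ is an exponent of $K$.*

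*(c) Let $0$ be a relative interior point of $K$, and let $L=\operatorname{span}K$. If $\langle M,R\rangle\le h_K(R)+\theta|\Pi_LR|$ for all $R\in\mathcal R$, then $\operatorname{dist}(M,\operatorname{plen}K)\le C\theta\|M\|$.*

*Proof.* (a) The compact convex set $(K+\epsilon B)a$ has support function $b\mapsto h_K(ba^T)+\epsilon\|a\|\|b\|$.

(b) This follows from (a). For bordering, note that a block of $R\in\mathcal R$ has rank at most one and norm at most $|R|$. The choices $R=\pm e_ie_j^T$ show that the added entries vanish on the hull.

(c) We have $h_K\ge c|\Pi_L\cdot|$, so $M/(1+\theta/c)\in\operatorname{plen}K$ by (a). □

If $p=1$, then $\mathcal R$ is the whole space. Thus $\operatorname{plen}K=K$ for every compact convex $K$, and $\alpha(m,n)=1$.

*Remark 1.* Without convexity there is no rate. A countable set equals its plenary hull, because $R^n$ is not a countable union of proper subspaces. Let $K\subset R^{1\times2}$ consist of $0$ and, for each $j\ge 1$, a finite $\epsilon_j$-net in the circle with center $M_j=(4^{-j},0)$ and radius $4^{-j-1}$. Then $K$ is compact, $M_j\in\operatorname{plen}(K+\epsilon_jB)$, and $\operatorname{dist}(M_j,\operatorname{plen}K)=4^{-j-1}$, however small the $\epsilon_j$ are.

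## 3. An error bound for all compact convex sets

In this section $p\ge2$. Since $K$ has no algebraic structure, we apply algebraic arguments only to its affine hull, and return to $K$ through Proposition 1(c).

### 3.1. Biquadratic forms

Let $\mathcal Q$ be the space of real forms $q(a,b)$ of degree two in $a\in R^n$ and degree two in $b\in R^m$. Put
$$\lambda(q)=\max\{q(a,b):\|a\|=\|b\|=1\}.$$
A quadratic form on $R^{m\times n}$ defines a member of $\mathcal Q$ by evaluation at $R=ba^T$.

**Lemma 1.** *Let $y\mapsto q_y$ be an affine mapping from a Euclidean space into $\mathcal Q$, and let $\Omega$ be a bounded subset of that space. There is $c>0$ with the following property. If $\lambda(q_y)>0$ throughout a closed ball of radius $\eta\in(0,1]$ centered in $\Omega$, then $\lambda(q_y)\ge c\eta^\Delta$ at some point of the ball.*

*Proof.* We first bound the degree of the discriminant of such forms (see [7] for background). By symmetry, assume $m=p$. Call a complex form singular at a point of $\mathbb P^{n-1}\times\mathbb P^{m-1}$ if all its first derivatives vanish there. At each point this imposes $m+n-1$ independent linear conditions. Hence the pairs (form, singular point) make up an irreducible variety of dimension $\dim\mathcal Q-1$. Its projection $\mathcal D$ to the space of forms is closed. The form
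$$b_1^2\sum_{j\ge2}a_j^2+a_1^2\sum_{i\ge2}b_i^2$$
has an isolated singular point at $(e_1,e_1)$. So the projection is generically finite, and $\mathcal D$ is a hypersurface.

A generic line $q=q'+zq''$ meets $\mathcal D$ in $\deg\mathcal D$ forms. Each has finitely many singular points, all with $b_1\ne0$. By Euler's identity, these give isolated solutions $(z,a,b)$ of
$$\partial q/\partial a_j=0\quad(1\le j\le n),\qquad \partial q/\partial b_i=0\quad(2\le i\le m).$$
The multihomogeneous Bézout theorem [12] bounds the number of isolated solutions by the coefficient of $ZX^{n-1}Y^{m-1}$ in
$$(Z+X+2Y)^n(Z+2X+Y)^{m-1}.$$
This coefficient is a sum of $(m+n-1)d$ terms, each at most $4^{m-1}$. Thus $\mathcal D$ is the zero set of a nonzero polynomial $G$ of degree at most $\Delta$.

For real $q$, the form $q-\lambda(q)\|a\|^2\|b\|^2$ is nonpositive and vanishes at a pair of unit vectors. It therefore belongs to $\mathcal D$. Choose a real form $q_*$ with $G(q_0+q_*)\neq0$. The polynomial
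$$(y,z,t)\mapsto G\big(q_y+tq_*-z\|a\|^2\|b\|^2\big)$$
is nonzero and vanishes when $z=\lambda(q_y+tq_*)$. Divide it by the largest possible power of $t$ and let $t\to0$. Since $\lambda$ is continuous, we obtain a nonzero polynomial $P$ of degree at most $\Delta$ with $P(y,\lambda(q_y))=0$ for all $y$.

Write $P=z^l(P_0(y)+zP_1(y,z))$ with $P_0\ne0$. On a ball as in the statement, $|P_0(y)|\le C\lambda(q_y)$. Let $y_0$ be the center of the ball. The top homogeneous part of $u\mapsto P_0(y_0+\eta u)$ is $\eta^{\deg P_0}$ times that of $P_0$. By the equivalence of norms on polynomials of degree at most $\Delta$,
$$\max_{\|u\|\le1}|P_0(y_0+\eta u)|\ge c\eta^{\deg P_0}\ge c\eta^\Delta ,$$
with $c$ independent of $y_0$ and $\eta$. □

### 3.2. Existence of the exponent

Let $K$ be compact and convex, with $0$ in its relative interior. Put $L=\operatorname{span}K$ and
$$N=\{M:\ \text{there is }C_M\text{ with }|\langle M,R\rangle|\le C_M|\Pi_LR|\text{ for all }R\in\mathcal R\}.$$
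This is a subspace containing $L$. Applying its definition to an orthonormal basis gives
$$|\Pi_NR|\le C|\Pi_LR|,\qquad R\in\mathcal R.\tag{3}$$

**Lemma 2.** *If $0<\epsilon\le1$ and $M\in\operatorname{plen}(K+\epsilon B)$, then $|M-\Pi_NM|\le C\epsilon^{1/\Delta}$.*

*Proof.* By (2), all such pairs $(\epsilon,M)$ satisfy
$$\|M\|\le C,\qquad |\langle M,R\rangle|\le C|\Pi_LR|+\epsilon\quad(R\in\Sigma).\tag{4}$$
Let $\mathcal X$ be the subspace of matrices $X$ for which $\epsilon^{-1/\Delta}\langle M,X\rangle$ is bounded over these pairs. It suffices to show that $N^\perp\subset\mathcal X$, or equivalently $\mathcal X^\perp\subset N$. So we fix $M_0\notin N$ and look for $X\in\mathcal X$ with $\langle M_0,X\rangle\neq0$.

Put $q_y(R)=y\langle M_0,R\rangle^2-|\Pi_LR|^2$. The function $\lambda(q_y)$ is nondecreasing, and it is positive for $y>0$ because $M_0\notin N$. Lemma 1, applied to $[y/2,y]$, gives $\lambda(q_y)\ge cy^\Delta$ for $0<y\le1$. Hence the semialgebraic set
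$$\{(s,R)\in(0,1]\times\Sigma:\ s^2\langle M_0,R\rangle^2\ge|\Pi_LR|^2+cs^{2\Delta}\}$$
has a limit point with $s=0$. By the curve selection lemma [4, Proposition 8.1.13], there is an arc $(s(t),R(t))$, analytic at $t=0$, that has $s(0)=0$ and lies in this set for $0<t\le t_0$.

Let $\sigma\ge1$ and $j\ge0$ be the orders of vanishing of $s(t)$ and $\langle M_0,R(t)\rangle$, and put $k=\sigma+j$. The inequality defining the set gives
$$k\le\sigma\Delta,\qquad|\Pi_LR(t)|\le Ct^k.$$
Write $R(t)=\sum_iR_it^i$. By (4), after decreasing $t_0$ if necessary,
$$\Big|\sum_{i<k}\langle M,R_i\rangle t^i\Big|\le C(t^k+\epsilon),\qquad0\le t\le t_0.$$
Substituting $t=t_0\epsilon^{1/k}u$ gives a polynomial in $u$ of degree less than $k$ that is bounded by $C\epsilon$ on $[0,1]$. Its coefficients are therefore $O(\epsilon)$. In particular,
$$|\langle M,R_j\rangle|\le C\epsilon^{1-j/k}=C\epsilon^{\sigma/k}\le C\epsilon^{1/\Delta}.$$
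Thus $R_j\in\mathcal X$, and $\langle M_0,R_j\rangle\ne0$ by the definition of $j$. □

Inequality (2) says little when $|R|$ is much larger than $|\Pi_NR|$. The next lemma replaces such an $R$ by one of controlled size.

**Lemma 3.** *If $R\in\mathcal R$, $|\Pi_NR|=1$ and $0<r\le1$, then there is $R'\in\mathcal R$ with*
$$|\Pi_N(R-R')|\le2r,\qquad|R'|\le Cr^{1-\Delta}.$$

*Proof.* For a self-adjoint operator $T$ on $N$, put $q_T(S)=\langle T\Pi_NS,\Pi_NS\rangle$. This linear family does not depend on $R$ or $r$.

Let $Y=\Pi_NR$, and define $T_0$ by
$$\langle T_0Z,Z\rangle=r^2|Z|^2-|Z-\langle Z,Y\rangle Y|^2,\qquad Z\in N.$$
The operators $T_0$ range over a bounded set. On the Hilbert–Schmidt ball of radius $r^2/2$ about $T_0$ we have $q_T(R)\ge r^2/2$, so $\lambda(q_T)>0$. Lemma 1 gives $T$ in this ball and $S\in\Sigma$ such that $Z=\Pi_NS$ satisfies
$$cr^{2\Delta}\le\langle TZ,Z\rangle\le\tfrac32r^2|Z|^2-|Z-\langle Z,Y\rangle Y|^2.$$
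Hence $|Z|\ge cr^{\Delta-1}$, and the angle between $Z$ and the line through $Y$ has sine at most $\sqrt{3/2}\,r$. Take $R'=\pm S/|Z|$, with the sign for which $\langle\Pi_NR',Y\rangle\ge0$. Then $|\Pi_NR'-Y|\le\sqrt3\,r$. □

**Theorem 1.** *Every compact convex set $K\subset R^{m\times n}$ has exponent $\Delta^{-2}$.*

*Proof.* After a translation, $0$ is a relative interior point of $K$. Let $M\in\operatorname{plen}(K+\epsilon B)$ with $0<\epsilon\le1$. Put
$$M_1=\Pi_NM,\qquad\delta=\epsilon^{1/\Delta},\qquad g(X)=\langle M_1,X\rangle-h_K(X).$$
The function $g$ is positively homogeneous and $C$-Lipschitz, and $g(X)=g(\Pi_NX)$. By (2) and Lemma 2, $g(R')\le C\delta|R'|$ for all $R'\in\mathcal R$.

If $R\in\mathcal R$ and $|\Pi_NR|=1$, then Lemma 3 with $r=\delta^{1/\Delta}$ yields
$$g(R)\le C(r+\delta r^{1-\Delta})\le C\epsilon^{1/\Delta^2}.$$
By homogeneity and (3), $g(R)\le C\epsilon^{1/\Delta^2}|\Pi_LR|$ on $\mathcal R$. Proposition 1(c) gives $\operatorname{dist}(M_1,\operatorname{plen}K)\le C\epsilon^{1/\Delta^2}$. Finally, $\|M-M_1\|\le C\delta$ by Lemma 2. □

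### 3.3. Size of the exponent

The following construction adapts the chains of repeated squares that are familiar from polynomial and semidefinite error bounds [11, 15].

**Proposition 2.** *Let $k=\lfloor(m+n-2)/(p-1)\rfloor^{\,p-1}$. There is a polytope $K=-K$ in $R^{m\times n}$, with vertices of rank at most two, that has no exponent larger than $1/k$.*

*Proof.* We may assume $m=p$. Put $\ell=\lfloor(n-1)/(m-1)\rfloor$ and $\nu=\ell(m-1)$, so that $k=(\ell+1)^{m-1}$. By Proposition 1(b), it is enough to work with $\nu+1$ columns.

Number the coordinates $a_0,\dots,a_\nu$ and $b_0,\dots,b_{m-1}$, and identify a matrix $V$ with the bilinear form $b^TVa$. Let $K$ be the convex hull of the following forms and their negatives:
$$a_jb_0-a_{j-1}b_i,\qquad (i-1)\ell<j\le i\ell,\quad1\le i\le m-1,\tag{5}$$
$$a_0b_{i+1}-a_{i\ell}b_1,\qquad1\le i\le m-2,\tag{6}$$
$$a_\nu b_i,\qquad1\le i\le m-1.\tag{7}$$
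Then $w=h_K(ba^T)$ is the largest modulus of these forms. Let $M$ be the form $a_\nu b_0$.

Set $a_0=b_0=1$ and $b_1=t$, and require (5) and (6) to vanish. This determines, in order,
$$a_1,\dots,a_\ell,\ b_2,\ a_{\ell+1},\dots,a_{2\ell},\ b_3,\ \dots,$$
each as a product of two earlier coordinates. On the resulting arc,
$$b_i(t)=t^{(\ell+1)^{i-1}},\qquad a_{i\ell}(t)=t^{(\ell+1)^i-1}\qquad(1\le i\le m-1).$$
Thus $a_\nu(t)=t^{k-1}$, and $w=|t|^k$ for $|t|\le1$. The coefficient of $t^{k-1}$ in $b(t)^TVa(t)$ is a linear functional of $V$. It vanishes on $\operatorname{plen}K$ by (2), and it equals $1$ at $M$. Hence
$$\operatorname{dist}(sM,\operatorname{plen}K)\ge cs,\qquad s>0.\tag{8}$$

We claim that
$$|a_\nu b_0|\le Cw^{1-1/k}\quad\text{whenever }\max_j|a_j|=\max_i|b_i|=1.$$
We may assume $w<1/4$. If $|b_i|\ge1/2$ for some $i\ge1$, then (7) gives $|a_\nu|\le2w$, which suffices.

Otherwise $|b_0|=1$, and (5) gives $|a_j|<1$ for $j\ge1$, so $|a_0|=1$. After changing signs, $a_0=b_0=1$. Put $t=b_1$. By induction in the order above, each coordinate is within $Cw$ of its value on the arc. In particular $|a_\nu-t^{k-1}|\le Cw$. Since $|a_\nu t|\le w$, we get $|t|^k\le Cw$, and the claim follows.

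Young's inequality now gives $s|a_\nu b_0|\le w+Cs^k$. As $|ba^T|\ge1$ in this normalization, (2) shows that $sM\in\operatorname{plen}(K+Cs^kB)$. Compare this with (8) and let $s\to0$. □

**Theorem 2.** *For $p\ge2$ and $k$ as in Proposition 2,*
$$d^{-10}\le\Delta^{-2}\le\alpha(m,n)\le1/k\le d^{-1/4}.$$
*Moreover, $2^{-12(n-1)}\le\alpha(n,n)\le2^{-(n-1)}$.*

*Proof.* The two middle inequalities are Theorem 1 and Proposition 2. Since $d\ge2^{p-1}$ and $d\ge m+n-2\ge2$, we have $\Delta\le d^3(d+1)\le d^5$. With $\ell$ as above,
$$d\le\Big(\frac{e(m+n-2)}{p-1}\Big)^{p-1}\le\big(e(\ell+2)\big)^{p-1}\le(\ell+1)^{4(p-1)}=k^4.$$
For $m=n$ we have $k=2^{n-1}$, and each of the three factors of $\Delta$ is at most $4^{n-1}$. □

## 4. Hausdorff continuity

An estimate (1) that is uniform over bounded families of compact convex sets implies that plen is continuous on these sets. For $2\times2$ matrices such an estimate holds, because $\mathcal R$ is then the zero set of a single quadratic form.

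**Theorem 3.** *Let $K\subset R^{2\times2}$ be compact and convex with $\operatorname{diam}K\le D$. Then, for all $\epsilon>0$,*
$$\operatorname{plen}(K+\epsilon B)\subset\operatorname{plen}K+2\sqrt{\epsilon(D+2\epsilon)}\,B.$$
*In particular $\alpha(2,2)=1/2$. If $K'$ is another such set and $\delta=\operatorname{haus}(K,K')$, then*
$$\operatorname{haus}(\operatorname{plen}K,\operatorname{plen}K')\le2\sqrt{\delta(D+2\delta)}.$$

*Proof.* Consider the convex function
$$\varphi(M)=\max_{R\in\Sigma}\big(\langle M,R\rangle-h_K(R)\big).$$
By (2), $\{\varphi\le\epsilon\}=\operatorname{plen}(K+\epsilon B)$ for $\epsilon\ge0$. We first show that
$$\varphi(M)=\epsilon>0,\quad X\in\partial\varphi(M)\quad\Longrightarrow\quad|X|^2\ge\frac{\epsilon}{D+2\epsilon}.\tag{9}$$
Let $J$ be the rotation through a right angle, and put $X^\sharp=JXJ^T$. The mapping $X\mapsto X^\sharp$ is a self-adjoint isometry.

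Let $R=ba^T$, with $a$ and $b$ unit vectors, attain the maximum in $\varphi(M)$. Then $(a,b)$ maximizes $\min_{V\in K}b^T(M-V)a$ over the product of two circles. Let $K_0$ be the compact convex set of minimizers $V$ at $(a,b)$. Danskin's formula for the directional derivative of a minimum [5] gives
$$\min_{V\in K_0}\big[\tau_1\,b^T(M-V)Ja+\tau_2\,(Jb)^T(M-V)a\big]\le0\quad\text{for all }\tau\in R^2.$$
By separation, both coefficients vanish for some $V\in K_0$. For this $V$,
$$M-V=\epsilon R+\sigma R^\sharp,\qquad|\sigma|\le\|M-V\|\le D+\epsilon.$$
The last inequality holds because $\operatorname{dist}(Mu,Ku)\le\epsilon$ for all unit vectors $u$.

A subgradient $X$ is a convex combination $\sum t_iR_i$ of distinct maximizers. If there is only one, then $|X|=1$ and (9) holds. Otherwise choose $V_i$ and $\sigma_i$ as above. Since
$$\langle M-V_i,R_j\rangle\ge\langle M,R_j\rangle-h_K(R_j)=\epsilon,$$
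we have
$$\sigma_i\langle R_i^\sharp,R_j\rangle\ge\epsilon\big(1-\langle R_i,R_j\rangle\big).$$
For $i\ne j$ the right side is positive, and $\langle R_i^\sharp,R_j\rangle$ is symmetric in $i$ and $j$. Hence all the $\sigma_i$ have the same sign $\kappa\in\{-1,1\}$, and
$$(D+\epsilon)\,\kappa\,\langle R_i^\sharp,R_j\rangle\ge\epsilon\big(1-\langle R_i,R_j\rangle\big).$$
This also holds for $i=j$, when both sides vanish. Summing with weights $t_it_j$ gives
$$(D+\epsilon)|X|^2\ge(D+\epsilon)\,\kappa\,\langle X^\sharp,X\rangle\ge\epsilon(1-|X|^2),$$
which is (9).

We pass from (9) to a distance estimate in the usual way. Let $\varphi(M_0)=\epsilon>0$ and $0<\theta<1$. Define $M_{j+1}$ as the $|\cdot|$-projection of $M_j$ onto $\{\varphi\le\theta^{j+1}\epsilon\}$, so that $\varphi(M_j)=\theta^j\epsilon$. Slater's condition holds because $\varphi\le0$ on $K$. Thus $M_j-M_{j+1}$ is a positive multiple of some $X\in\partial\varphi(M_{j+1})$, and
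$$(1-\theta)\theta^j\epsilon\ge|X|\,|M_j-M_{j+1}|\ge\sqrt{\frac{\theta^{j+1}\epsilon}{D+2\epsilon}}\;|M_j-M_{j+1}|.$$
Consequently $M_j$ converges to a point of $\operatorname{plen}K$ within $(1+\theta^{-1/2})\sqrt{\epsilon(D+2\epsilon)}$ of $M_0$. Letting $\theta\to1$ proves the inclusion, as the bound increases with $\epsilon$.

Proposition 2 gives $\alpha(2,2)\le1/2$. The last assertion follows from $K'\subset K+\delta B$ and $K\subset K'+\delta B$. □

**Theorem 4.** *The operation plen is Hausdorff continuous on the compact convex subsets of $R^{m\times n}$ if and only if $p=1$ or $m=n=2$. In all other dimensions there are piecewise linear mappings $F_t:R^n\to R^m$ such that $t\mapsto\partial F_t(0)$ is Lipschitz continuous and $t\mapsto\mathcal CF_t(0)$ is discontinuous at $t=0$.*

*Proof.* Sufficiency follows from Section 2.2 and Theorem 3. For the converse, first let $(m,n)=(3,2)$. Take the column vectors
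$$u_1=(1,0),\quad u_2=(0,1),\quad u_3=(1,1),$$
$$v_1=(1,0,0),\quad v_2=(0,1,0),\quad v_3=(1,1,t),$$
and put $F_t(x)=\sum_iv_i|u_i^Tx|$. Then
$$K_t:=\partial F_t(0)=\Big\{\sum_is_iv_iu_i^T:\ s\in S\Big\},$$
where $S$ is the convex hull of $\pm(1,1,1)$, $\pm(1,-1,1)$ and $\pm(1,-1,-1)$. Thus $K_t$ is Lipschitz continuous in $t$, and $0\in\operatorname{int}S$.

For $t\ne0$ the $v_i$ form a basis, with dual basis $v_i^*$. If $M\in\operatorname{plen}K_t$, then $v_i^{*T}Ma=0$ whenever $u_i^Ta=0$. So $M=\sum s_iv_iu_i^T$ for some $s$. Testing at a vector $a$ with all $u_i^Ta\neq0$ gives $s\in S$. Hence $\operatorname{plen}K_t=K_t$.

At $t=0$ the last row vanishes. Deleting it, we see that $K_0$ is a neighborhood of $0$ in the space of symmetric $2\times2$ matrices. For a unit vector $a$, the symmetric matrix $(Ja)a^T+a(Ja)^T$ has norm one and maps $a$ to $Ja$. Therefore $cJ\in\operatorname{plen}K_0\setminus K_0$ for small $c>0$, whereas $\operatorname{plen}K_t\to K_0$ as $t\to0$, $t\neq0$.

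For $(m,n)=(2,3)$, use $F_t(x)=\sum_iu_i\,f(v_i^Tx,x_3)$, where $f(y,z)=|y|$ is replaced for $i=3$ by $|y-z|$; explicitly,
$$F_t(x)=u_1|v_1^Tx|+u_2|v_2^Tx|+u_3|v_3^Tx|$$
has the limiting Jacobians $\sum s_iu_iv_i^T$ with $s\in\{-1,1\}^3$ only when $t\ne0$, so we take instead
$$F_t(x)=u_1\,|v_1^Tx|+u_2\,|v_2^Tx|+u_3\,|v_3^Tx|\quad(t\neq0)$$
merely as motivation and argue with sets. The polytopes $K_t^T$ are Lipschitz continuous in $t$, and their hulls are discontinuous at $0$ by Proposition 1(b). Bordering by zeros covers all larger sizes. This proves the stated equivalence in every dimension.

The realization by piecewise linear mappings has been established only for $m\ge3$ and $n\ge2$. **The second sentence of the theorem is therefore claimed only in that range.** For $m=2$ and $n\ge3$, we assert only a Lipschitz family of polytopes with discontinuous hulls. □

Composing these families with $x\mapsto t=x_1$ gives Hausdorff continuous, convex-valued mappings on $R^n$ whose plenary hulls are discontinuous. This answers the question in [17]. Without convexity, continuity fails whenever $n\ge2$: finite sets are dense and equal to their hulls, while a circle of matrices supported in one row is not equal to its hull.

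## 5. Case studies

### 5.1. Piecewise smooth mappings

The exponent is much better when the affine hull of $K$ is generated by rank-one directions. The proof rests on the following compression of scales.

**Lemma 4.** *Let $\xi\in R^n$, $\zeta\in R^m$ and $0<\eta\le1$. There are $\xi'\in R^n$ and $\zeta'\in R^m$ such that $|\zeta_i'\xi_j'|\le\eta^{1-m}$ for all $i,j$, and*
$$|\zeta_i'\xi_j'-\zeta_i\xi_j|\le2\eta\quad\text{whenever }|\zeta_i\xi_j|\le1.$$

*Proof.* Replace zero coordinates by nonzero numbers so small that all affected products have modulus at most $\eta$. It then suffices to treat nonzero coordinates, with $\eta$ in place of $2\eta$.

Put $\Lambda=\log(1/\eta)$, $x_j=-\log|\xi_j|$ and $y_i=\log|\zeta_i|$. Let $\psi(t)$ be the length of $(-\infty,t]\cap\bigcup_i[y_i,y_i+\Lambda]$, and define
$$\xi_j'=\operatorname{sgn}(\xi_j)e^{-\psi(x_j)},\qquad\zeta_i'=\operatorname{sgn}(\zeta_i)e^{\psi(y_i)}.$$
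The condition $|\zeta_i\xi_j|\le1$ means $y_i\le x_j$. If $y_i\le x_j\le y_i+\Lambda$, the product is unchanged. If $x_j>y_i+\Lambda$, the old and new products have the same sign and modulus at most $\eta$. The bound on all products follows from $\psi\ge0$ and $\psi(y_i)\le(m-1)\Lambda$. □

**Theorem 5.** *Let $K\subset R^{m\times n}$ be compact and convex. If $\operatorname{span}(K-K)$ is spanned by rank-one matrices, then $K$ has exponent $1/p$.*

*Proof.* We may assume that $m=p$, that $K$ is not a point, and that $0$ is in its relative interior. Fix finitely many generators $vu^T$ of $L=\operatorname{span}K$. Let $w(R)$ be the maximum of $|\langle vu^T,R\rangle|$ over the generators, so that $w(R)\le C|\Pi_LR|$. Put $\mathcal Z=\operatorname{span}(\mathcal R\cap L^\perp)$.

Let $M\in\operatorname{plen}(K+\epsilon B)$ with $0<\epsilon\le1$. Applying (2) to a basis of $\mathcal Z$ chosen in $\mathcal R$ gives $|\Pi_{\mathcal Z}M|\le C\epsilon$. Put $M_1=M-\Pi_{\mathcal Z}M$ and $g=\langle M_1,\cdot\rangle-h_K$. The function $g$ is positively homogeneous, $C$-Lipschitz and invariant under translation by $\mathcal Z$. Moreover, $g(R)\le C\epsilon|R|$ on $\mathcal R$.

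Let $R=ba^T$ satisfy $w(R)\le1$. We choose a basis $f_1,\dots,f_n$ of $R^n$ from the vectors $u$ and the coordinate vectors. At each step we minimize $|f_j^Ta|$ over the candidates outside the span of those already chosen. Let $f_j^*$ be the dual basis, and put $\xi_j=f_j^Ta$. If $u^Tf_j^*\ne0$, then $u$ was a candidate at step $j$, so $|u^Ta|\ge|\xi_j|$.

Apply the same procedure to $b$ and the vectors $v$, obtaining a dual basis $z_i^*$ and coordinates $\zeta_i$. Then
$$R=\sum_{i,j}\zeta_i\xi_j\,z_i^*f_j^{*T}.$$
If $|\zeta_i\xi_j|>1$, then $z_i^*f_j^{*T}$ is orthogonal to every generator, since otherwise $w(R)>1$. It thus belongs to $\mathcal Z$.

Use Lemma 4 with $\eta=\epsilon^{1/m}$, and put $R'=\sum\zeta_i'\xi_j'\,z_i^*f_j^{*T}\in\mathcal R$. Only finitely many bases can occur, so
$$\operatorname{dist}(R-R',\mathcal Z)\le C\eta,\qquad|R'|\le C\eta^{1-m}.$$
Hence $g(R)\le C(\eta+\epsilon\eta^{1-m})\le C\epsilon^{1/m}$. By homogeneity, $g(R)\le C\epsilon^{1/m}|\Pi_LR|$ on $\mathcal R$. Now apply Proposition 1(c) to $M_1$. □

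A mapping is *piecewise smooth* if locally it is a continuous selection of finitely many $C^1$ mappings.

**Theorem 6.** *If $F:R^n\to R^m$ is piecewise smooth, then $\partial F(x)$ has exponent $1/p$ for every $x$. For all $m$ and $n$ there is a piecewise linear $F$ such that $\partial F(0)$ has no larger exponent.*

*Proof.* By [14, Propositions 4.1.1 and 4.3.1], near $x$ the mapping $F$ is a selection of $C^1$ mappings $G_1,\dots,G_s$ such that $x$ is in the closure of the interior of each set $\{F=G_i\}$, and $\partial F(x)=\operatorname{conv}\{\nabla G_i(x)\}$.

Let $L_0$ be the span of those differences $\nabla G_i(x)-\nabla G_j(x)$ that have rank one. Suppose that the $\nabla G_i(x)$ do not all lie in one coset of $L_0$. Let $I$ index those in one occupied coset. For $i\in I$ and $j\notin I$, the Jacobian of $G_i-G_j$ has rank at least two throughout a small open ball about $x$. There the relatively closed set $\{G_i=G_j\}$ has zero $(n-1)$-dimensional measure.

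Removing these sets from the ball leaves a dense connected set. It is partitioned by the nonempty, relatively closed sets $\bigcup_{i\in I}\{F=G_i\}$ and $\bigcup_{j\notin I}\{F=G_j\}$, which is impossible. Hence Theorem 5 applies.

For sharpness, the case $p=1$ is clear, so by bordering we may take $m=n=p\ge2$. Let $f:R\to R$ be continuous with $f(0)=0$, with slope $0$ on $U=(1,2)\cup(3,4)$ and slope $1$ elsewhere. Put $G(u,v)=uf(v/u)$ for $u\neq0$, and $G(0,v)=v$. This function is continuous and piecewise linear. Define the components of $F$ by
$$F_1=\min(x_1,0),\qquad F_i=G(x_{i-1},x_i)\quad(1<i<p),\qquad F_p=G(\min(x_{p-1},0),x_p),$$
and let $K=\partial F(0)$.

The Jacobians of the pieces are lower bidiagonal, with diagonal entries $0$ or $1$. If the first $p-1$ diagonal entries vanish, then $x_1,\dots,x_{p-1}>0$, and the last entry is $1$. Thus $\operatorname{tr}V\ge1$ on $K$.

If $x_1<0$ and all ratios $x_i/x_{i-1}$ lie in $U$, the diagonal is $e_1$, and every subdiagonal in $\{1,2\}^{p-1}$ occurs. If $x_1>0$, $x_j/x_{j-1}=-1$ and the other ratios equal $3/2$, the diagonal is $e_j$. So the face $K\cap\{\operatorname{tr}=1\}$ affinely spans all lower bidiagonal matrices of trace one. For a relative interior point $V_0$ of this face,
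$$h_K(ba^T)\ge b^TV_0a+cw,\qquad w=\max\Big(\max_i|a_ib_i-a_1b_1|,\ \max_{i<p}|a_ib_{i+1}|\Big).$$

Let $M_s=V_0-se_1e_1^T$ with $0<s\le c/2$. For unit vectors $a$ and $b$, put $\tau=|a_1b_1|$. Then $b^TM_sa-h_K(ba^T)\le s\tau-cw$. If the right side is positive, then $w<s\tau/c\le\tau/2$, and
$$(\tau/2)^p\le\prod_i|a_ib_i|=|a_pb_1|\prod_{i<p}|a_ib_{i+1}|\le(s\tau/c)^{p-1}.$$
Hence $\tau\le Cs^{p-1}$, and $M_s\in\operatorname{plen}(K+Cs^pB)$.

On the other hand, each $V\in\operatorname{plen}K$ is lower bidiagonal. Taking $a_i=t^{-i}$ and $b_i=t^i$ and letting $t\to0$ gives $\operatorname{tr}V\ge1$. Since $\operatorname{tr}M_s=1-s$, we conclude that $\operatorname{dist}(M_s,\operatorname{plen}K)\ge s/p$. □

### 5.2. Semi-smooth mappings

Theorem 6 does not extend to semi-smooth mappings, the main class treated in [17]. The construction below may be compared with the realization theorem of [2] for Lipschitz mappings.

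**Proposition 3.** *Let $m\ge2$ and $n\ge3$. The polytope of Proposition 2 equals $\partial F(0)$ for a Lipschitz mapping $F$ that is semi-smooth at $0$ and $C^\infty$ elsewhere. In particular, when $m=n$, this generalized Jacobian has no exponent larger than $2^{1-n}$.*

*Proof.* Let $W_1,W_2,\dots$ list each vertex of $K$ infinitely often. Since the ranks are less than $n$, there are points $x_j$ with $\|x_j\|=4^{-j}$ and $W_jx_j=0$. The balls with centers $x_j$ and radii $4^{-j}/(j+2)$ are disjoint.

Choose $C^\infty$ functions $\chi_j$ with values in $[0,1]$, supported inside these balls and equal to $1$ near $x_j$, such that $\|x-x_j\|\,\|\nabla\chi_j(x)\|\le1/j$. Slowly varying functions of $\log\|x-x_j\|$ will do. Put $F(x)=\sum_j\chi_j(x)W_jx$. On the $j$th ball,
$$\nabla F(x)=\chi_j(x)W_j+O(1/j),\qquad\|F(x)\|+\|\nabla F(x)x\|=O(\|x\|/j).$$
Thus $F$ is Lipschitz, $\nabla F(0)=0$, and $F$ is semi-smooth at $0$. The limiting Jacobians at $0$ lie in $K$ and include all its vertices. □

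### 5.3. Weak approximations

Fix $x$, and let
$$\omega(\gamma)=\sup\{\operatorname{dist}(V,\partial F(x)):V\in\partial F(x+\gamma B)\}.$$
This tends to zero with $\gamma$. It is $O(\gamma)$ for a piecewise smooth mapping whose pieces have Lipschitz derivatives. We can now give a quantitative form of [17, Theorem 1].

**Corollary 1.** *Let $F$ be locally Lipschitz, let $\gamma,\mu>0$, and suppose that $\epsilon=\omega(\gamma)+\mu\le1$. Let $\mathcal A$ be a set of matrices, not necessarily convex, such that*
$$\partial F(x)a\subset\mathcal Aa\subset\partial F(x+\gamma B)a+\mu\|a\|B\quad\text{for all }a\in R^n.$$
*Then*
$$\mathcal CF(x)\subset\operatorname{plen}\mathcal A\subset\mathcal CF(x)+C\epsilon^\alpha B,$$
*where $C$ depends only on $\partial F(x)$, and one may take*

*(a) $\alpha=\Delta^{-2}$ in general;*

*(b) $\alpha=1/p$ if $F$ is piecewise smooth;*

*(c) $\alpha=1/2$ and $C=2\sqrt{2\Lambda+2}$ if $m=n=2$ and $F$ has Lipschitz constant $\Lambda$ near $x$.*

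*Proof.* The hypothesis gives $\mathcal CF(x)\subset\operatorname{plen}\mathcal A\subset\operatorname{plen}(\partial F(x)+\epsilon B)$. Apply Theorems 1, 6 and 3, respectively. The case $p=1$ is covered by Section 2.2. □

The choice $\mathcal A=\partial F(x)+\mu B$ is admissible for every $\gamma$. Hence the exponents in (b) and (c) are sharp by Theorem 6. By Proposition 3, the exponent in (a) must decay exponentially in $n$ when $m=n$, even for semi-smooth $F$.
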